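# A Square-Root Law for Volterra Filters in Logistic Networks with Facilitating Synapses

Claude

*Autonomous unpublished manuscript*

**Feedforward networks with dynamic synapses approximate the same filters as Volterra series. Maass and Sontag, who proved this, proposed grading filters by network size instead of by Volterra order. In this article we determine how the number of neurons depends on the order. We consider noise-free networks of logistic neurons with bounded, positive, Lipschitz inputs. We do not limit the depth, the weights, or the number of synapses between two neurons. For linearly facilitating synapses and one input, the least number of neurons that suffices for all Volterra polynomials of order $d$, at every precision, lies between $\sqrt d-2$ and $\sqrt d+29$. For a fixed number $n$ of inputs it is asymptotic to $\binom{n+d}{n}^{1/2}$. For the synapse models of Tsodyks, Pawelzik, and Markram the hierarchy of neuron counts collapses: 25 neurons suffice for every time-invariant filter with fading memory and one input.**

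## 1 Introduction

Maass and Sontag (2000) showed that one layer of sigmoidal neurons with dynamic synapses can approximate every time-invariant filter with fading memory. Further layers do not enlarge this class. Neither does replacing the facilitation model of Varela et al. (1997) by the models of Tsodyks, Pawelzik, and Markram (1998). They concluded by proposing the number of neurons and synapses as a measure of the complexity of a filter, and observed that a single neuron may require a Volterra polynomial of high order.

We address the converse question: How many neurons does a Volterra polynomial of order $d$ require? Its kernels range over an infinite-dimensional space, so one might expect the number to grow with the precision. With a single layer this happens already for $d=2$. We show that with several layers the number is bounded in terms of $d$ and the number of inputs, and we give matching upper and lower bounds. The answer depends strongly on the synapse model, although the class of approximable filters does not.

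The usual approximation theorems for filters let the number of nonlinear elements grow (Boyd & Chua, 1985; Korenberg, 1991; Hanson & Raginsky, 2019). Li, Lin, and Shen (2022) fix the width of a convolutional network but not its depth. Fixed architectures are known when the nonlinearities may be designed for the purpose, both for static functions (Maiorov & Pinkus, 1999; Cheng, Wang, & Wang, 2026) and for discrete-time systems (Polar & Poluektov, 2019). Here the activation function and the synapse equations are prescribed.

The closest quantitative results concern static polynomials of one variable. Rolnick and Tegmark (2018) approximate them arbitrarily well with $O(d)$ neurons. Paterson and Stockmeyer (1973) showed that their evaluation requires about $\sqrt d$ nonscalar multiplications and that $\sqrt{2d}+O(\log d)$ suffice. Simulating each multiplication by a few neurons gives the right order of magnitude for static polynomials, but not the right constant, and gives nothing for filters.

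Our upper bounds combine two constructions. The first perturbs a network that computes the zero function, in such a way that almost every weight contributes an independent coefficient. The second lets a few neurons share their time among arbitrarily many tasks. Such time multiplexing is known from Appeltant et al. (2011) and Stelzer, Röhm, Vicente, Fischer, and Yanchuk (2021), who use feedback and external timing. Our networks have neither, so they must derive a clock causally from the input.

Section 2 fixes the model. Section 3 states the results and proves them from a reduction to constant inputs, which is established in section 4. Section 5 discusses their scope.

## 2 Basic Concepts

Fix $0<B_0<B_1$ and $B_2>0$. Let $U$ be the class of $B_2$-Lipschitz functions from $\mathbb R$ into $[B_0,B_1]$. The restrictions of inputs $\underline u\in U^n$ to $(-\infty,0]$ form a compact metric space under locally uniform convergence. A time-invariant filter $\mathcal F$ has *fading memory* if $\mathcal F\underline u(0)$ is a continuous function on this space (see Maass & Sontag, 2000).

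We call such a filter a *signal* and regard it as a function of $\underline u$ and $t$. Approximation is always uniform in both arguments. By compactness, a signal is bounded and is uniformly continuous in $t$, uniformly in $\underline u$. We write

$$I_\tau x(t)=\int_{t-\tau}^t x(s)\,ds,\qquad \kappa*x(t)=\int x(t-\tau)\,d\kappa(\tau),$$

where $\kappa$ is a finite signed measure, or an integrable density, on $[0,\infty)$.

**Definition 1.** Fix $\rho>0$ and a nondegenerate interval $\Gamma\subset(0,\infty)$. A *synapse* with input $x$ has output $w\cdot W(t)\cdot x(t)$, where $w\in\mathbb R$ and $W$ has one of the following forms, with $\gamma,\gamma'\in\Gamma$:

$$
\begin{aligned}
\mathrm{DN}:&\quad W(t)=1+\rho\int_0^\infty x(t-\tau)e^{-\tau/\gamma}d\tau,\\
\mathrm{DN}^{+}:&\quad W(t)=\hat w(t):=\rho\int_0^\infty x(t-\tau)e^{-\rho I_\tau x(t)}e^{-\tau/\gamma}d\tau,\\
\mathrm{DN}^{++}:&\quad W(t)=\hat w(t)\int_0^\infty e^{-I_\tau(\hat wx)(t)}e^{-\tau/\gamma'}d\tau,\\
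\mathrm{DN}^{-}:&\quad W(t)=\rho\int_0^\infty e^{-\rho I_\tau x(t)}e^{-\tau/\gamma}d\tau.
\end{aligned}
$$

A *synaptic sum* is a constant plus the outputs of finitely many synapses. A *dynamic network* of one of these four classes is a finite sequence of neurons. Each neuron applies $\sigma(z)=1/(1+e^{-z})$ to a synaptic sum whose synapses are attached to network inputs and to earlier neurons. The network output is an affine combination of the neuron outputs.

These are the classes of Maass and Sontag (2000), with the logistic activation function. As in their construction, several synapses may run in parallel. All outputs of neurons and synapses are signals. Our upper bounds hold for every choice of $\rho$ and $\Gamma$. Our lower bounds hold even if each synapse chooses $\rho$ and its time constants freely.

A *Volterra polynomial of order at most $d$* is a constant plus finitely many terms

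$$\int_{[0,\infty)^r}h(\tau_1,\dots,\tau_r)\,u_{i_1}(t-\tau_1)\cdots u_{i_r}(t-\tau_r)\,d\tau_1\cdots d\tau_r,\qquad r\le d,\quad h\in L^1.$$

The *steady state* of a filter is the function on $[B_0,B_1]^n$ that gives its response to constant inputs. The steady states of these Volterra polynomials are exactly the polynomials of degree at most $d$.

**Definition 2.** For a given class of networks, $N(\mathcal F,\varepsilon)$ is the least number of neurons in a network whose uniform distance from $\mathcal F$ is less than $\varepsilon$. The number $N_0(\mathcal F,\varepsilon)$ is defined in the same way, with the distance measured on constant inputs only. For the class DN, let $V_n(d)$ be the supremum of $N(\mathcal F,\varepsilon)$ over all $\varepsilon>0$ and all Volterra polynomials $\mathcal F$ of order at most $d$ on $U^n$.

For a signal $x$ with a positive lower bound, let $\mathcal C(x)$ be the closure of the space of synaptic sums attached to $x$ alone.

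**Lemma 1.** *The space $\mathcal C(x)$ contains $x$. For every $\tau>0$ it contains $xI_\tau x$ in the case of DN, and $xe^{-\rho I_\tau x}$ in the other three cases.*

**Proof.** We use the Laplace transform argument of Maass and Sontag (2000). Suppose that $g$ is bounded and $\alpha+\int_0^\infty g(s)e^{-s/\gamma}ds=0$ for all $\gamma\in\Gamma$. By analyticity this holds for all $\gamma>0$. Letting $\gamma\to0$ gives $\alpha=0$, and then $g=0$. Hence the pairs $(1,e^{-s/\gamma})$ span a dense subspace of $\mathbb R\times L^1$.

For DN it follows that $\mathcal C(x)$ contains $x(\alpha+h*x)$ for all $\alpha\in\mathbb R$ and $h\in L^1$. In the other cases we may likewise replace the exponential kernel by any $h\in L^1$. For $\mathrm{DN}^-$, let $h$ concentrate at $0$ or at $\tau$. For $\mathrm{DN}^+$, the indicator of $[0,\tau]$ gives $x(1-e^{-\rho I_\tau x})$, which tends to $x$ as $\tau\to\infty$. For $\mathrm{DN}^{++}$, fix $\gamma$ and let the kernel that replaces $e^{-s/\gamma'}$ concentrate at $0$. This gives $x\hat w$, which is the preceding case. ∎

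**Definition 3.** A finite set of signals is *available with $k$ neurons* if, for every $\varepsilon>0$, there is one network with at most $k$ neurons such that each member of the set is within $\varepsilon$ of a synaptic sum attached to its inputs and neurons. We use the same term for functions on $[B_0,B_1]^n$ when only constant inputs are considered.

Elements of the spaces $\mathcal C(u_i)$ cost no neurons. Neither does forming linear combinations, or passing to a uniform limit of sets that are each available with $k$ neurons.

**Lemma 2.** *Let $z$ belong to a set that is available with $k$ neurons. Then $z$ can be approximated by outputs of networks with $k+1$ neurons. Furthermore, each of the following can be adjoined to the set at the cost of one neuron:*

1. *Finitely many elements of $\mathcal C(\sigma(z))$, in particular $\sigma(z)$.*
2. *Finitely many convolutions $\kappa*z$.*
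3. *The signal $e^z$.*
4. *Both $z^2$ and $z^3$, in the case of DN with constant inputs.*

**Proof.** The first claim holds because $(4\sigma(\varepsilon z)-2)/\varepsilon\to z$ as $\varepsilon\to0$. Part 1 holds because the output of a synapse depends continuously on its input in the uniform norm. Part 3 follows from $e^M\sigma(z-M)\to e^z$ as $M\to\infty$.

For part 2, write $y=\sigma(\varepsilon z)=\frac12+\frac\varepsilon4p$, so that $p\in\mathcal C(y)$ and $p\to z$. By lemma 1, $\mathcal C(y)$ contains $\Psi(y,I_\tau y)$ for a smooth function $\Psi$ whose partial derivatives $\Psi_1,\Psi_2$ at $(\frac12,\frac\tau2)$ satisfy $\Psi_2\ne0$. We have

$$\Psi(y,I_\tau y)=\Psi(\tfrac12,\tfrac\tau2)+\tfrac\varepsilon4(\Psi_1p+\Psi_2I_\tau p)+O(\varepsilon^2).$$

Thus one neuron makes any finite number of the signals $I_\tau z$ available. Their linear combinations approximate every $\kappa*z$, since $z$ is bounded and uniformly continuous.

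For part 4, $\mathcal C(y)$ contains $y$ and $yI_1y=y^2$. Now use

$$y-\tfrac12=\frac{\varepsilon z}4-\frac{\varepsilon^3z^3}{48}+O(\varepsilon^5),\qquad (y-\tfrac12)^2=\frac{\varepsilon^2z^2}{16}+O(\varepsilon^4).\qquad∎$$

## 3 The Number of Neurons Required by a Filter

**3.1 Volterra Polynomials and Facilitating Synapses.** Our main result translates Volterra order into a number of neurons.

**Theorem 1.** *For the class DN, the following hold.*

*(a) For all $n,d\ge1$, $V_n(d)>\binom{n+d}{n}^{1/2}-n-1$.*

*(b) For all $d\ge1$, $\sqrt d-2<V_1(d)<\sqrt d+29$.*

*(c) For fixed $n$ and $d\to\infty$, $V_n(d)=(1+o(1))\binom{n+d}{n}^{1/2}$.*

The upper bounds use the following reduction, which is proved in section 4.

**Theorem 2.** *For each of the four classes, every time-invariant filter $\mathcal F$ on $U^n$ with fading memory, and every $\varepsilon>0$,*

$$N_0(\mathcal F,\varepsilon)\le N(\mathcal F,\varepsilon)\le N_0(\mathcal F,\varepsilon)+13n+11.$$

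**Remark 1.** With a single layer, no number $k$ of neurons suffices for order 2. Let $B=(B_0+B_1)/2$ and

$$\mathcal Fu(t)=\sum_{j=1}^{k+1}\Big(\int_j^{j+1}(u(t-\tau)-B)\,d\tau\Big)^2.$$

Consider inputs with $u(-\tau)=B+\sum_jc_j\varphi(\tau-j)$, where $\varphi$ is a small tent function on $[0,1]$ and $|c_j|\le1$. The $k$ synaptic sums at time 0 are affine in $c\in\mathbb R^{k+1}$. Hence some $c$ with $\max_j|c_j|=1$ gives the same network output as $c=0$, while the values of $\mathcal F$ differ by at least $(\int\varphi)^2$.

We will obtain polynomials as limits of sums of exponentials. Call a finite set $\Xi\subset\mathbb R^n$ *$d$-determining* if no nonzero polynomial of degree at most $d$ vanishes on it.

**Lemma 3.** *If $\Xi$ is $d$-determining, every polynomial of degree at most $d$ is a uniform limit on $[B_0,B_1]^n$, as $\varepsilon\to0$, of linear combinations of the functions $e^{\varepsilon\xi\cdot x}$ with $\xi\in\Xi$.*

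**Proof.** For a multi-index $\alpha$ with $|\alpha|\le d$, choose numbers $c_\xi$ such that, for $|\beta|\le d$, the sum $\sum_\xi c_\xi\xi^\beta$ is $\alpha!$ if $\beta=\alpha$ and 0 otherwise. Then $\varepsilon^{-|\alpha|}\sum_\xi c_\xi e^{\varepsilon\xi\cdot x}=x^\alpha+O(\varepsilon)$. ∎

**Proof of Theorem 1(a).** On constant inputs, the synapses that carry a value $x$ to a neuron together contribute $\alpha x+\beta x^2$ for some $\alpha,\beta$. The steady states of networks with at most $k$ neurons therefore lie in one smooth family with

$$P=\sum_{j=1}^k\big(2(n+j-1)+1\big)+k+1=k^2+(2n+1)k+1$$

real parameters. Let $D=\binom{n+d}n$. Choose $D$ points of $[B_0,B_1]^n$ at which polynomials of degree at most $d$ can take arbitrary values. Evaluation at these points gives a smooth map $\mathbb R^P\to\mathbb R^D$. If $V_n(d)\le k$, its image is dense.

The image is definable in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996), so a definable set with empty interior is nowhere dense (van den Dries, 1998). Such arguments were introduced for sigmoidal networks by Macintyre and Sontag (1993). If $P<D$, the image has measure zero and is therefore nowhere dense. Hence $D\le P<(k+n+1)^2$. ∎

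**Proof of Theorem 1(b).** The lower bound follows from part (a). For the upper bound we compute one exponential in two ways, directly and by a long chain of cubes, and then perturb the chain. Obtaining a derivative at no extra cost in this manner is familiar from approximate algebraic complexity (Bini, 1980).

Fix $L\in\mathbb N$ and $v,s\in\mathbb R$. Define functions of $x$ by

$$z_0=e^{vx},\qquad \hat z_j=z_j+s\phi_j,\qquad z_{j+1}=\hat z_j^{\,3}\qquad(0\le j<L).\tag{3.1}$$

Here $\phi_j$ is a linear combination of the functions $z_i$ and $\hat z_i^{\,2}$ with $i<j$, whose coefficients do not depend on $s$. By parts 3 and 4 of lemma 2, the function $(z_L-e^{3^Lvx})/s$ is available with $L+2$ neurons for every $s\neq0$. At $s=0$ we have $z_j=e^{3^jvx}$. Hence the limit

$$\frac{\partial z_L}{\partial s}\Big|_{s=0}=\sum_{j=0}^{L-1}3^{L-j}e^{(3^L-3^j)vx}\,\phi_j\big|_{s=0}\tag{3.2}$$

is also available with $L+2$ neurons.

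Put $A_j=\{3^i,\,2\cdot3^i:0\le i<j\}$. Expression 3.2 is an arbitrary linear combination of the functions $e^{\xi vx}$ with

$$\xi=3^L-3^j+\beta,\qquad 1\le j<L,\quad\beta\in A_j.$$

For each $j$, the $2j$ numbers $3^j-\beta$ are distinct and lie in $[3^{j-1},3^j)$. So there are $L(L-1)$ distinct values of $\xi$. For $L=\lceil\sqrt d\,\rceil+1$ this number is at least $d+1$, and the values form a $d$-determining set.

Let $v\to0$. By lemmas 2 and 3, every polynomial of degree at most $d$ can be approximated by steady states of networks with $L+3$ neurons. Theorem 2 gives $V_1(d)\le L+27=\lceil\sqrt d\,\rceil+28$. ∎

**3.2 Several Inputs.** The exponents of a single chain lie on a line. For $n>1$ we therefore use many chains, and we need an interpolation lemma. Its proof is a leading-monomial argument of a standard kind (compare Dumnicki & Jarnicki, 2007).

**Lemma 4.** *Let $V$ be a space of polynomials of degree at most $d'$ in $n$ variables, with $\dim V>r(d'+1)^{n-1}$. Then for some $a\in\mathbb R^n$ the functionals $p\mapsto\partial^\alpha p(a)$, $|\alpha|\le r$, are linearly independent on $V$.*

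**Proof.** The lexicographically leading exponents of members of $V$ form a set $A\subset\{0,\dots,d'\}^n$ of size $\dim V$. A nonzero polynomial of degree at most $r$ has at most $r(d'+1)^{n-1}$ zeros in this grid (Schwartz, 1980), so it does not vanish on $A$.

Write $x^\alpha\partial^\alpha x^\mu=(\mu)_\alpha x^\mu$. The falling factorials $(\mu)_\alpha$ with $|\alpha|\le r$ are a basis of the polynomials in $\mu$ of degree at most $r$. Hence there are $\mu_i\in A$ for which the square matrix $((\mu_i)_\alpha)$ is nonsingular. Choose $p_i\in V$ with leading terms $x^{\mu_i}$. In the polynomial $\det(x^\alpha\partial^\alpha p_i)$, the coefficient of $x^{\sum_i\mu_i}$ is $\det((\mu_i)_\alpha)\ne0$. Take a point $a$ where this polynomial does not vanish. ∎

**Proof of Theorem 1(c).** We use $m$ chains of the form 3.1, with a common parameter $s$. Chain $c$ starts from $z_{c,0}=e^{v_c\cdot x}$, where $v_c\in\mathbb R^n$. Its perturbations $\phi_{c,j}$ are linear combinations of the functions $z_{b,i}$ and $\hat z_{b,i}^{\,2}$ with $b<c$ and $i<L$. For arbitrary $a_c\in\mathbb R^n$, consider

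$$\sum_{c=1}^m\big(e^{(a_c-3^Lv_c)\cdot x}z_{c,L}-e^{a_c\cdot x}\big).$$

A product is a difference of two squares and costs two neurons. So this sum is available with $m(L+5)$ neurons. It vanishes at $s=0$. As in equation 3.2, its derivative there is an arbitrary linear combination of the functions $e^{\xi\cdot x}$ with $\xi\in\bigcup_c(a_c+X_c)$, where

$$X_c=\{\beta v_b-3^jv_c:\ b<c,\ \beta\in A_L,\ 0\le j<L\}.$$

The vectors $v_c$ and $a_c$ can be rescaled freely. By lemma 3, it suffices to make $\Xi_\delta=\bigcup_c(a_c+\delta X_c)$ a $d$-determining set for some $\delta>0$. Fix $L$ and $\eta>0$, let $d$ be large, and put

$$d'=\lceil(1+\eta)d\rceil,\quad D'=\binom{n+d'}n,\quad m=\Big\lceil\frac{(1+\eta)\sqrt{D'}}L\Big\rceil,\quad R=\lceil d^{3/4}\rceil.$$

*Choice of the $v_c$.* Draw them independently and uniformly from $\{1,\dots,R\}^n$. The set $X_c$ is indexed by $2L^2(c-1)$ triples $(b,\beta,j)$. Two different triples give the same point with probability at most $R^{-n}$, because their equality is a nontrivial linear relation among the independent vectors. Since $m=o(R^n)$, the expectation of $\sum_c|X_c|$ is $(1-o(1))L^2m^2$. Hence we can fix the $v_c$ so that

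$$\sum_c|X_c|\ge D'.\tag{3.3}$$

The points of $X_c$ have integer coordinates of modulus at most $3^LR$. Thus polynomials of degree at most $r:=2n3^LR=o(d)$ can take arbitrary values on $X_c$.

*The limit $\delta\to0$.* We follow de Boor and Ron (1990). By Gaussian elimination, the span of $\{e^{\xi\cdot x}:\xi\in X_c\}$ has a basis whose lowest-order homogeneous Taylor terms $h_{c,i}$ are linearly independent. These terms have degree at most $r$. Indeed, if $\sum_\xi\lambda_\xi e^{\xi\cdot x}$ has no Taylor terms of degree at most $r$, then $\sum_\xi\lambda_\xi p(\xi)=0$ for all $p$ of degree at most $r$, so that $\lambda=0$. For a basis element $\sum_\xi\lambda_\xi e^{\xi\cdot x}$ with lowest term $h$, and for every polynomial $p$,

$$\delta^{-\deg h}\sum_\xi\lambda_\xi\,p(a+\delta\xi)\longrightarrow h(\partial)p(a)\qquad(\delta\to0).\tag{3.4}$$

*Choice of the $a_c$.* Start with all polynomials of degree at most $d'$. For $c=1,\dots,m$ in turn, impose the $|X_c|$ conditions $h_{c,i}(\partial)p(a_c)=0$. As long as the remaining dimension exceeds $r(d'+1)^{n-1}$, lemma 4 provides a point $a_c$ for which it drops by $|X_c|$. After that, choose $a_c$ arbitrarily. By inequality 3.3, the final dimension is at most $r(d'+1)^{n-1}=o(d^n)$.

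The rank of a linear system cannot decrease under a sufficiently small perturbation. By the limit 3.4, for small $\delta$ the polynomials of degree at most $d'$ that vanish on $\Xi_\delta$ therefore form a space of dimension $o(d^n)$. If this space contained a nonzero polynomial of degree at most $d$, it would contain all its multiples of degree at most $d'$. These form a space of dimension at least $(\eta d)^n/n!$, which is impossible for large $d$.

So $\Xi_\delta$ is $d$-determining, and theorem 2 yields

$$V_n(d)\le m(L+5)+13n+12\le\Big((1+\eta)^{1+n/2}\big(1+\tfrac5L\big)+o(1)\Big)\binom{n+d}n^{1/2}.$$

Since $\eta$ and $L$ were arbitrary, this and part (a) prove the claim. ∎

**3.3 The Models of Tsodyks, Pawelzik, and Markram.** By theorem 1, no fixed number of neurons suffices for all filters in the class DN. The other three classes behave differently.

**Theorem 3.** *In each of the classes $DN^+$, $DN^{++}$, and $DN^-$, every time-invariant filter on $U^n$ with fading memory can be approximated arbitrarily well by networks with $15n+13$ neurons. For $n=1$, 25 neurons suffice.*

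*Conversely, for $n\ge2$ there is such a filter, with steady state zero, whose distance from every network with fewer than $n-1$ neurons is at least $(B_1-B_0)/2$, in all four classes.*

The second statement shows that the additive term in theorem 2 must grow linearly with $n$.

**Proof.** On constant inputs, $\mathcal C(y)$ contains the functions $ye^{-\rho\tau y}$ for $\tau\ge0$. By the Stone-Weierstrass theorem, it contains every continuous function of $y$. For $n=1$, every continuous steady state is thus available with no neurons, and $N_0\le1$.

For general $n$, Kolmogorov (1957) showed that every continuous function on a cube has the form $\sum_{q=0}^{2n}\Phi_q(z_q)$, where $z_q=\sum_i\varphi_{qi}(x_i)$ and all $\Phi_q,\varphi_{qi}$ are continuous. The $z_q$ cost no neurons. Each $\Phi_q(z_q)$ is a continuous function of $\sigma(z_q)$ and costs one. Thus $N_0\le2n+2$, and theorem 2 gives both upper bounds.

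For the converse, choose distinct nonzero values $\beta_1,\dots,\beta_{n-1}$ that $u(0)-u(-1)$ takes for $u\in U$. Choose continuous functions $\chi_i$ that equal 1 at $\beta_i$ and vanish at 0 and at the other $\beta_j$. Put

$$\mathcal F\underline u(t)=\sum_{i<n}\chi_i\big(u_n(t)-u_n(t-1)\big)\,u_i(t).$$

Hold the first $n-1$ inputs constant at a boundary point of $[B_0,B_1]^{n-1}$. Their direct contributions to $k$ neurons define a continuous map from an $(n-2)$-sphere into $\mathbb R^k$. If $k\le n-2$, the Borsuk-Ulam theorem gives two opposite points with the same contributions. The network responds identically to them, for every $u_n$. The two points differ by $B_1-B_0$ in some coordinate $i$, and so do the values $\mathcal F\underline u(0)$ when $u_n(0)-u_n(-1)=\beta_i$. ∎

## 4 From Steady States to Temporal Patterns

**4.1 Networks with Linear Synapses.** We use an auxiliary model, a continuous-time version of that of Back and Tsoi (1991). In a *convolution network*, each unit applies $\sigma$ to a constant plus convolutions $\kappa*x$ of inputs and of earlier units. An output of the network is a sum of the same form.

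**Proposition 1.** *Every signal $\mathcal G$ on $U^n$ with steady state zero can be approximated arbitrarily well by convolution networks with $6n+5$ units.*

**Proof of Theorem 2.** The first inequality is immediate. For the second, let $\mathcal S$ be a network with $N_0(\mathcal F,\varepsilon)$ neurons such that the steady state $f$ of $\mathcal F-\mathcal S$ satisfies $\max|f|<\varepsilon$. The signal

$$\mathcal G\underline u(t)=\mathcal F\underline u(t)-\mathcal S\underline u(t)-f(\underline u(t))$$

has steady state zero.

By lemma 2, a convolution network with $k$ units can be approximated by dynamic networks with $n+2k+1$ neurons. We use one neuron for the convolutions of each input, one for each unit, one for the convolutions of each unit, and one for the output. By proposition 1, some network with $13n+11$ neurons is at distance less than $\varepsilon-\max|f|$ from $\mathcal G$. Place it beside $\mathcal S$ and add the outputs. ∎

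**4.2 A Clock Derived from the Input.** A natural source of clock pulses is the crossing of a threshold. The difficulty is that an input may remain at the threshold for a long time. We first force rapid oscillation, using the principle that a function whose high derivatives have few sign changes must be analytic (compare Pólya & Wiener, 1942; Hirschman, 1950). We prove the uniform version that we need.

**Lemma 5.** *For $H,\ell>0$ and $K\in\mathbb N$ there are $\iota>0$ and a smooth kernel $\kappa$ supported in $[0,\ell]$ with the following property. Let $r:\mathbb R\to[0,2]$ be measurable and $t_0\le t_1\le t_0+H$. Suppose that $r\le\iota$ on $[t_0-\ell,t_0+\ell]$ and $r\ge\frac12$ on $[t_1-\ell,t_1+\ell]$. Then there are $K+1$ points in $[t_0,t_1+\ell]$ at which $\kappa*r$ alternates in sign and has modulus greater than $\iota$.*

**Proof.** Take $t_0=0$ and put $t_2=t_1+\ell$. Fix a smooth probability density $\varphi$ supported in $[0,\ell]$. Assume first that $r=0$ almost everywhere on $[-\ell,\ell]$. Then $f=\varphi*r$ vanishes on $[0,\ell]$ and satisfies $f(t_1)\ge\frac12$. Each derivative of $f$ has a bound independent of $r$.

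Suppose that $N>K$ and that $f^{(N+1)}$ has $J<K$ sign changes on $[0,t_2]$. Choose $q(s)=\prod_{j=1}^J(s_j-s)$, with $s_j\in[0,t_2]$, such that $qf^{(N+1)}$ does not change sign there. Put

$$g(t)=\frac1{N!}\int_0^t(t-s)^{N-J}q(s)f^{(N+1)}(s)\,ds.$$

Since $t_1-s\le(t_1/t_2)(t_2-s)$ for $s\ge0$, we have

$$|g(t_1)|\le\Big(\frac H{H+\ell}\Big)^{N-K}|g(t_2)|.\tag{4.1}$$

Now expand $q(s)=\sum_{i=0}^Je_i(t)(t-s)^{J-i}$. Here $e_0=1$, and the $e_i$ are bounded on $[0,t_2]$ in terms of $H,\ell,K$. Taylor's formula gives

$$g(t)=\sum_{i=0}^Je_i(t)\frac{(N-i)!}{N!}f^{(i)}(t)=f(t)+O(1/N).$$

As $f(t_1)\ge\frac12$ and $0\le f(t_2)\le2$, this contradicts inequality 4.1 for a large $N$ that does not depend on $r$ or $t_1$. Fix this $N$ and let $\kappa=\varphi^{(N+1)}$. Then $\kappa*r$ has at least $K$ sign changes in $(0,t_2)$.

If no $\iota$ worked for this kernel, there would be counterexamples $r_j$ for $\iota=1/j$. Along a subsequence, the times $t_1$ converge and the $r_j$ converge weak-star in $L^\infty$ to a function $r$ of the kind just treated. Convergence of $\kappa*r_j$ at $K+1$ points where $\kappa*r$ alternates in sign gives a contradiction. ∎

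Given $T,\varepsilon_0>0$, call a time $t$ *active* if $|u_i(s)-u_i(t)|>\varepsilon_0$ for some $i$ and some $s\in[t-T,t]$. We write $E_\lambda$ for convolution with $\lambda e^{-\lambda\tau}$, so that $(E_\lambda x)'=\lambda(x-E_\lambda x)$.

**Lemma 6.** *For all $T,\varepsilon_0>0$ there are constants $T_1>\delta>0$ and $\Lambda>0$, and a convolution network with $3n$ units and $\Lambda$-Lipschitz outputs $\psi_1,\dots,\psi_n$, such that the following hold.*

1. *If $t$ is active, there are an index $i$ and times $t-T_1\le s_0<s_1\le t-\delta$ with $|\psi_i(s_0)|\le0.1$ and $|\psi_i(s_1)|\ge0.3$.*
2. *In an interval of length 1, the number of times at which $|\psi_i|=0.2$ is bounded. The measure of the set of times in that interval at which $|\psi_i|$ is within $\beta$ of $0.2$ tends to 0 with $\beta$. Both statements are uniform in the input and the interval.*

**Proof.** We treat each input $u=u_i$ separately. Put

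$$\delta=\frac{\varepsilon_0}{10B_2},\quad J=\Big\lceil\frac T\delta\Big\rceil+4,\quad\eta=\frac{\varepsilon_0}{8J},\quad H=\delta\Big\lceil\frac{B_1}\eta\Big\rceil,\quad\ell=\min\Big(\delta,\frac\eta{2B_2}\Big),\quad\mu=\frac{20}\delta.$$

Take $\kappa$ and $\iota$ from lemma 5 for some $K\ge10\mu(H+\ell)$. Choose $M$ with $2\sigma(-M\eta)\le\iota$ and $\sigma(-M\iota)\le0.1$. Let $a(t)=u(t)-u(t-\delta)$. Three units compute

$$r=\sigma(M(a-3\eta))+\sigma(M(-a-3\eta)),\qquad\xi=\sigma(M\,\kappa*r).$$

Put $v=E_\mu\xi$ and $b=\xi-v=v'/\mu$. Then $0\le v\le1$, the signal $v$ is $\mu$-Lipschitz, and $b$ has a Lipschitz constant $\Lambda$ independent of $u$.

Choose $N$ with $\Lambda\delta/\sqrt N\le0.05$, and define $\lambda=N/\delta$ and $\psi=E_\lambda^Nb$. The kernel of $E_\lambda^N$ is a probability density with mean $\delta$ and standard deviation $\delta/\sqrt N$. Hence

$$|\psi(s+\delta)-b(s)|\le0.05\quad\text{for all }s.\tag{4.2}$$

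*Part 1.* Suppose that $u$ makes $t$ active. If $|a(t-j\delta)|\le4\eta$ for $4\le j\le J$, then $|u(s)-u(t)|\le5B_2\delta+4\eta J=\varepsilon_0$ on $[t-T,t]$, a contradiction. So $|a(t_1)|>4\eta$ for some $t_1\in[t-J\delta,t-4\delta]$.

There is also a time $t_0\in[t_1-H,t_1]$ with $|a(t_0)|\le\eta$. Otherwise $a$ would have constant sign on this interval, and summing increments would give $|u(t_1)-u(t_1-H)|>B_1$. Since $a$ is $2B_2$-Lipschitz, we have $|a|\le2\eta$ within $\ell$ of $t_0$ and $|a|\ge3\eta$ within $\ell$ of $t_1$. Thus lemma 5 applies to $r$.

Two consecutive points given by that lemma are at most $1/(10\mu)$ apart. Between them $\xi$ changes by at least $0.8$, and $v$ by at most $0.1$. Hence $|b(s)|\ge0.35$ for some $s\in[t_0,t_1+\ell]$. The mean of $b$ over $[s-\delta,s]$ has modulus at most $1/(\mu\delta)=0.05$, so $|b|\le0.05$ somewhere in that interval. Inequality 4.2 gives part 1, with $T_1=J\delta+H$.

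*Part 2.* Let $Q(x)=\frac1N\sum_{j=0}^{N-1}(1+x/\lambda)^j$. Then $Q(0)=1$ and

$$Q(d/dt)\psi=\frac1N\sum_{j=1}^NE_\lambda^jb=\frac\lambda{N\mu}\big(v-E_\lambda^Nv\big).$$

The right side has modulus at most $0.05$. Thus $f=\psi\pm0.2$ satisfies $|Q(d/dt)f|\ge0.15$ at all times. The derivatives of $f$ up to order $N$ are uniformly bounded. Therefore there is a constant $c_0>0$ such that, on each interval of length $c_0$, some $f^{(j)}$ with $0\le j<N$ has modulus at least $c_0$ throughout.

By Rolle's theorem, $f$ has at most $j$ zeros in such an interval. If $j=0$, the set $\{|f|\le\beta\}$ misses the interval for $\beta<c_0$. If $j\ge1$ and this set has measure greater than $jx$ in the interval, it contains $j+1$ points at mutual distance at least $x$. Their divided difference gives $c_0/j!\le(j+1)\beta/x^j$. So the measure is $O(\beta^{1/j})$. ∎

**4.3 Sharing Units in Time.** We now use the clock to evaluate a large static network on a few units. Pulses arrive at uncontrolled times, and two of them may disturb each other. Each pulse will therefore start many copies of the computation, scheduled so that only boundedly many are disturbed.

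**Proof of Proposition 1.** Let $\varepsilon>0$. By uniform continuity on the compact space of past inputs, there are $T,\varepsilon_0$ such that $|\mathcal G\underline u(t)|\le\varepsilon$ whenever $t$ is not active. Take the network of lemma 6.

We temporarily allow two kinds of idealized units. A *threshold unit* with argument $z$ outputs 1 if $z>0$ and 0 otherwise. A *gated unit* has an argument $z$ and a gate $g\in\{0,1,2,\dots\}$. It outputs $0$ if $g=0$, $\sigma(z)$ if $g=1$, and $1$ if $g\ge2$.

*Step 1: Pulses.* Let $\zeta_i$ be the indicator of $|\psi_i|>0.2$, and let $Z=\sum_{i=1}^n2^i\zeta_i$. For a width $0<h\le\min(1,1/(20\Lambda))$, which will be chosen later, let $c(t)$ be the indicator of $|Z(t)-Z(t-h)|>1$. This takes $2n+2$ threshold units.

We have $c(t)=1$ exactly when $\zeta_i(t)\ne\zeta_i(t-h)$ for some $i$. In that case $|\psi_i|$ takes the value $0.2$ in $[t-h,t]$. By part 2 of lemma 6, there is a constant $R$, independent of $h$, with the following property:

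(P) In every interval of length $4(T_1+2)$, the set $\{c=1\}$ is covered by $R$ intervals of length $h$.

If $t$ is active, take $i,s_0,s_1$ from part 1 of the lemma. Then $\zeta_i=0$ on $[s_0-h,s_0]$ and $\zeta_i=1$ on $[s_1-h,s_1]$, so

$$\int_{t-T_1}^{t-\delta}c(s)\,ds\ge\int_{s_0}^{s_1}\big(\zeta_i(s)-\zeta_i(s-h)\big)ds=h.$$

Fix a Lipschitz probability density $p$ supported in $[\delta/2,T_1+1]$, with $p\ge m_0>0$ on $[\delta,T_1]$. Put $m=p*c/h$. Then $m(t)\ge m_0$ at active times. By (P), $m$ has an upper bound $m_1$ and a Lipschitz constant that do not depend on $h$.

*Step 2: A static network.* The numbers $E_1^ju_i(0)$, $j\ge1$, are up to sign the Taylor coefficients at 1 of the Laplace transform of the past of $u_i$. Hence they determine that past. By the Stone-Weierstrass theorem, $\mathcal G$ is approximated by polynomials in the signals $E_1^ju_i$, $1\le j\le N$, for large $N$.

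With $\theta_i=E_1^Nu_i$ we have $E_1^ju_i=(1+d/dt)^{N-j}\theta_i$. Since $\theta_i^{(N)}$ is bounded, these derivatives are uniform limits of backward differences. Thus $\mathcal G$ is approximated by polynomials in finitely many samples of the $\theta_i$, taken at delays in $[0,\delta/4)$.

Let $X(t)$ be the vector of these samples together with $m(t)$. Each coordinate $X_l(t)$ is the value at time $t-e_l$, with $0\le e_l<\delta/4$, of one of the $n+1$ *sources* $\theta_1,\dots,\theta_n,m$. The vector stays in a box that does not depend on $h$.

One hidden layer of logistic nodes approximates any continuous function on a compact set (Hornik, Stinchcombe, & White, 1989), and $\sigma$ is a homeomorphism onto $(0,1)$. We can therefore choose the samples, a large constant $A$, and a static network

$$Y(t)=\sigma\Big(\alpha_0+\sum_j\alpha_j\,\sigma\Big(b_j+\sum_lw_{lj}\,\sigma(X_l(t))\Big)\Big),$$

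all independent of $h$, such that $A(Y-\frac12)$ is within $\varepsilon/m_1$ of $\mathcal G/\max(m,m_0)$. Since $|\mathcal G|\le\varepsilon$ wherever $m<m_0$, we obtain

$$\big|A\,m\,(Y-\tfrac12)-\mathcal G\big|\le2\varepsilon.\tag{4.3}$$

We regard $Y$ as a network with three layers of *nodes*, the first consisting of the nodes $\sigma(X_l)$.

*Step 3: The schedule.* Take $S$ disjoint copies of this network. For $s=1,\dots,S$, choose $q_s\in[\delta/2,T_1+1]$ with $\int_0^{q_s}p=s/S$. Give each node $v$ of copy $s$ a delay $\tau_v$. It lies within $1/S$ of $q_s-e_l$ for the first-layer node $l$, and within $1/S$ of $q_s$ for the other nodes. We choose the delays to increase along edges and to be linearly independent over $\mathbb Q$. For large $S$ they lie in $[0,T_1+2]$.

The nodes of all copies are hosted by $n+3$ gated units. There is one unit for the first-layer nodes of each source, one for the second layer, and one for the third. Write $y_{[v]}$ for the output of the unit that hosts $v$. The gate of a unit is $\sum_vc(t-\tau_v)$, summed over the nodes it hosts. The argument of a first-layer unit is its source. The argument of each other unit is

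$$\sum_v\Big(b_v\,c(t-\tau_v)+\sum_{v'\to v}w_{v'v}\,y_{[v']}(t-\tau_v+\tau_{v'})\Big),$$

again summed over the nodes it hosts. Here $b_v$ and $w_{v'v}$ are the biases and edge weights of the static network.

Let $D_s$ consist of the nonzero numbers of the forms

$$\tau_v-\tau_{v_1}\qquad\text{and}\qquad\tau_v-\tau_{v_1}+\tau_{v_2}-\tau_{v_3}.$$

Here $v$ lies in copy $s$, the node $v_1$ lies in the same layer as $v$ in any copy, $v_2\to v_1$ is an edge, and $v_3$ lies in the same layer as $v_2$ in any copy.

The sets $D_s$ are pairwise disjoint. To see this, express a member of $D_s$ in the independent delays and look at the highest layer that occurs. The node with coefficient $+1$ in that layer is $v$ if $v\ne v_1$, and $v_2$ if $v=v_1$. In both cases it belongs to copy $s$.

Call a pair $(x,s)$ with $c(x)=1$ *clean* if $c$ vanishes on $x+D_s$. Choose $h$ smaller than all distances between distinct members of $\bigcup_sD_s$. An interval of length $h$ then meets at most one of the sets $x+D_s$. By (P), for each $x$ with $c(x)=1$, at most $R$ pairs $(x,s)$ fail to be clean.

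Let $(x,s)$ be clean and let $v$ be a node of copy $s$. At time $x+\tau_v$, the unit that hosts $v$ has gate 1. If $v$ is in the first layer, the unit outputs $\sigma$ of its source at that time. Otherwise its bias terms sum to $b_v$, and the term for an edge $v_2\to v_1$ reads $y_{[v_2]}$ at time $x+\tau_v-\tau_{v_1}+\tau_{v_2}$. If $v_1\ne v$, the gate of that unit is 0 at this time, so the term vanishes. If $v_1=v$, the term reads $y_{[v_2]}(x+\tau_{v_2})$. By induction on the layers, the values $y_{[v]}(x+\tau_v)$ form an exact evaluation of copy $s$ on the sampled sources.

*Step 4: Averaging.* Let $y$ and $g$ be the output and the gate of the third-layer unit. Thus $g(t)=\sum_sc(t-\tau_{o_s})$, where $o_s$ is the last node of copy $s$. Let $0<\Delta\le1$. The constants in the following estimates do not depend on $\underline u,t,\Delta,S$, or $h$.

Consider $t'\in[t-\Delta,t]$. If $g(t')=0$, then $y(t')=0$. If $t'=x+\tau_{o_s}$ for a clean pair $(x,s)$, then $g(t')=1$ and $y(t')=Y(t)+O(\Delta+1/S)$, because the sources are uniformly Lipschitz. At the remaining times, $|y(t')-Y(t)g(t')|\le g(t')$. Only pairs that are not clean contribute to $g$ at those times, so by (P) the integral of $g$ over them is at most $R^2h$.

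The fraction of the delays $\tau_{o_s}$ in any interval differs from the integral of $p$ over that interval by $O(1/S)$. Using (P) again, we get

$$\frac1{Sh\Delta}I_\Delta g(t)=\frac1\Delta I_\Delta m(t)+O\Big(\frac1{S\Delta}\Big)=m(t)+O\Big(\Delta+\frac1{S\Delta}\Big).$$

Together these estimates give

$$\frac1{Sh\Delta}I_\Delta y(t)=m(t)Y(t)+O\Big(\Delta+\frac1{S\Delta}\Big).$$

Choose $\Delta$ small, then $S$ large, then the delays, and finally $h$. By inequality 4.3, the output

$$A\Big(\frac{I_\Delta y}{Sh\Delta}-\frac m2\Big)\tag{4.4}$$

is then within $3\varepsilon$ of $\mathcal G$. We have used $3n+(2n+2)+(n+3)=6n+5$ units.

*Step 5: Logistic units.* We replace the idealized units one at a time, from the last to the first. A threshold unit becomes $\sigma(Mz)$ and a gated unit becomes $\sigma(z+M(g-1))$, with a separate large $M$ for each. When a unit is replaced, its inputs still have their idealized values, and all later units are already logistic.

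As $M\to\infty$, the change in its output tends to 0 in the norm

$$\|x\|_*=\sup_{\underline u,t}\int_{t-1}^t|x(s)|\,ds.$$

For the units that compute the $\zeta_i$, this follows from part 2 of lemma 6. For the others the convergence is uniform, because $Z$ takes even integer values, the gates take integer values, and the arguments are bounded.

Convolution with a finite measure and application of $\sigma$ are Lipschitz operations for $\|\cdot\|_*$. The output 4.4 is obtained from the units by convolution with bounded kernels of compact support, which is continuous from $\|\cdot\|_*$ to the uniform norm. Hence each replacement changes the output uniformly by as little as we wish. We obtain a convolution network within $4\varepsilon$ of $\mathcal G$. ∎

## 5 Conclusion

We have compared the two hierarchies discussed by Maass and Sontag (2000), as far as the number of logistic neurons is concerned. With linearly facilitating synapses and one input, Volterra order $d$ costs $\sqrt d$ neurons in the worst case, up to an additive constant. The precision and the length of the memory do not enter this bound. With the synapses of Tsodyks et al. (1998), a number of neurons proportional to the number of inputs suffices for all time-invariant filters with fading memory, and this order is optimal. By theorem 2, the difference between the models is explained by their responses to constant inputs.

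The constructions use very many synapses, large weights, and exact cancellation. We have not bounded these resources, and we do not claim that the networks tolerate noise. Nor have we treated general activation functions, or the class DN* with an arbitrary depression filter. In the models considered here, however, a complexity measure that is to reflect the temporal structure of a filter has to charge for something besides neurons, such as synapses or precision.

## References

Appeltant, L., et al. (2011). Information processing using a single dynamical node as complex system. *Nature Communications, 2*, 468.

Back, A. D., & Tsoi, A. C. (1991). FIR and IIR synapses, a new neural network architecture for time series modeling. *Neural Computation, 3*, 375–385.

Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo, 17*, 87–97.

Boyd, S., & Chua, L. O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. on Circuits and Systems, 32*, 1150–1161.

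Cheng, Z., Wang, L.-L., & Wang, Z. (2026). *Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity.* arXiv:2609.35628.

de Boor, C., & Ron, A. (1990). On multivariate polynomial interpolation. *Constructive Approximation, 6*, 287–302.

Dumnicki, M., & Jarnicki, W. (2007). New effective bounds on the dimension of a linear system in $\mathbb P^2$. *Journal of Symbolic Computation, 42*, 621–635.

Hanson, J., & Raginsky, M. (2019). *Universal approximation of input-output maps by temporal convolutional nets.* arXiv:1906.09211.

Hirschman, I. I. (1950). Proof of a conjecture of I. J. Schoenberg. *Proc. Amer. Math. Soc., 1*, 63–65.

Hornik, K., Stinchcombe, M., & White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks, 2*, 359–366.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akad. Nauk SSSR, 114*, 953–956.

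Korenberg, M. J. (1991). Parallel cascade identification and kernel estimation for nonlinear systems. *Annals of Biomedical Engineering, 19*, 429–455.

Li, Q., Lin, T., & Shen, Z. (2022). *On the universal approximation property of deep fully convolutional neural networks.* arXiv:2211.14047.

Maass, W., & Sontag, E. D. (2000). Neural systems as nonlinear filters. *Neural Computation, 12*, 1743–1772.

Macintyre, A., & Sontag, E. D. (1993). Finiteness results for sigmoidal "neural" networks. In *Proc. 25th ACM Symposium on Theory of Computing* (pp. 325–334).

Maiorov, V., & Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing, 25*, 81–91.

Paterson, M. S., & Stockmeyer, L. J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing, 2*, 60–66.

Polar, A., & Poluektov, M. (2019). *Canonical block-oriented model.* arXiv:1909.13429.

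Pólya, G., & Wiener, N. (1942). On the oscillation of the derivatives of a periodic function. *Trans. Amer. Math. Soc., 52*, 249–256.

Rolnick, D., & Tegmark, M. (2018). The power of deeper networks for expressing natural functions. In *International Conference on Learning Representations.* arXiv:1705.05502.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM, 27*, 701–717.

Stelzer, F., Röhm, A., Vicente, R., Fischer, I., & Yanchuk, S. (2021). Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops. *Nature Communications, 12*, 5164.

Tsodyks, M., Pawelzik, K., & Markram, H. (1998). Neural networks with dynamic synapses. *Neural Computation, 10*, 821–835.

van den Dries, L. (1998). *Tame topology and o-minimal structures.* Cambridge: Cambridge University Press.

Varela, J. A., Sen, K., Gibson, J., Fost, J., Abbott, L. F., & Nelson, S. B. (1997). A quantitative description of short-term plasticity at excitatory synapses in layer 2/3 of rat primary visual cortex. *Journal of Neuroscience, 17*, 7926–7940.

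Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc., 9*, 1051–1094.
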